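# A SHORT PROOF OF GLAZMAN'S THEOREM ON GRADIENT RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glazman's gradient relaxation algorithm converges to the minimum point of every twice continuously differentiable functional on Euclidean space that tends to infinity at infinity and has a single stationary point. We derive this from one application of the mean value theorem. Continuous first derivatives suffice.

**1.** The descent method of L. V. Kantorovich ⁽⁶⁾ was first studied for quadratic functionals. I. M. Glazman ⁽⁴⁾ gave a rule for choosing its multipliers that serves the whole class $K$ of functionals $\Phi$ on the Euclidean space $\mathcal E_p$ with the following properties: 1°. $\Phi\in C^2$. 2°. $\Phi(x)\to\infty$ as $\|x\|\to\infty$. 3°. $\nabla\Phi$ vanishes at exactly one point $\check x$. His main result (⁽⁴⁾, Theorem 3) is that this rule always yields a minimizing sequence $x_n\to\check x$.

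This note gives a short proof of that theorem, for the same algorithm and an arbitrary control sequence. Condition 1° is weakened to $\Phi\in C^1$. The idea is that if the gradients stayed away from zero, the algorithm would have to halve its multiplier infinitely often, whereas small multipliers would eventually give it no cause to do so.

**2.** The proof in ⁽⁴⁾ uses three lemmas and has two branches. When the path has finite length, the multipliers are shown to stabilize by estimating the multiplier of complete relaxation through the Hessian, and the limit is then identified. When the length is infinite, the path is compared with arcs of orthogonal trajectories of the level surfaces; this comparison is only outlined. Below, the single inequality (2) does the work of both the Hessian estimate and the comparison. No separate convergence proof for paths of finite length is needed.

The usual convergence theorems do not apply directly. Those for Armijo's rule ⁽¹, ², ⁹⁾ require a prescribed amount of decrease, while Glazman accepts any decrease. Those for diminishing multipliers (see ⁽², ⁸⁾) bear only on the second branch.

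The ingredients of our argument are known. Inequality (2) is a form of the standard estimate behind Armijo's rule (cf. ⁽²⁾, Proposition 1.2.1). Bounding the length of the path by the fall of $\Phi$ is the idea of Glazman's Lemma 3. Assuming the gradients bounded away from zero and contradicting the step rule is customary for trust-region methods ⁽³⁾. Finiteness of the number of unsuccessful steps is also used in ⁽¹⁰⁾. What is offered here is their combination, which disposes of both of Glazman's tests at once. I know of no proof of the theorem other than that in ⁽⁴⁾, but I have not been able to consult the texts of the related papers ⁽⁵, ⁷⁾.

**3.** Throughout, $\Phi\in C^1$ and $g_n=\nabla\Phi(x_n)$. We consider the process and its path length

$$x_{n+1}=x_n-\gamma_ng_n,\qquad l_n=\sum_{k=0}^{n-1}\gamma_k\|g_k\|. \tag{1}$$

A number $t>0$ is a **relaxation multiplier** at $x_n$ if $\Phi(x_n-tg_n)<\Phi(x_n)$.

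**Lemma.** *Let $x_n$ be a bounded sequence with $\|g_n\|\ge\beta>0$, and let $t_n>0$, $t_n\to0$. Then for all large $n$*

$$\Phi(x_n)-\Phi(x_n-t_ng_n)\ge\tfrac12\beta\,t_n\|g_n\|. \tag{2}$$

**Proof.** By the mean value theorem, the left side equals $t_n(\nabla\Phi(y_n),g_n)$ with $\|y_n-x_n\|\le t_n\|g_n\|$. The gradient is bounded and uniformly continuous on bounded sets, so $y_n-x_n\to0$ and $\varepsilon_n=\|\nabla\Phi(y_n)-g_n\|\to0$. It remains to note that $(\nabla\Phi(y_n),g_n)\ge(\beta-\varepsilon_n)\|g_n\|$. ∎

**4.** We recall the algorithm of ⁽⁴⁾. Its data are a point $x_0$, a trial multiplier $\gamma_0'>0$, and an increasing control sequence of positive numbers $q_m\to\infty$. It is understood to stop if some $g_n$ vanishes.

If $\gamma_0'$ is a relaxation multiplier at $x_0$, it is doubled for as long as the result remains one. Otherwise it is halved until it becomes one. This gives $\gamma_0$ and $x_1$. A counter is started at $i(1)=1$.

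For $n\ge1$, two tests are made.

a) *Length test.* Check whether

$$l_n<l_1+q_{i(n)}. \tag{3}$$

If so, put $\gamma_n'=\gamma_{n-1}$ and $i(n+1)=i(n)$. If not, put $\gamma_n'=\gamma_{n-1}/2$ and $i(n+1)=i(n)+1$.

b) *Relaxation test.* Take for $\gamma_n$ the first of the numbers $\gamma_n',\gamma_n'/2,\gamma_n'/4,\dots$ that is a relaxation multiplier at $x_n$, and compute $x_{n+1}$ from (1).

Each run of halvings ends, because $\Phi(x_n-tg_n)$ has derivative $-\|g_n\|^2<0$ at $t=0$. The initial doubling ends whenever the set

$$\Omega=\{x:\Phi(x)<\Phi(x_0)\}$$

is bounded.

**5.** For $\Phi\in K$ and $x_0\ne\check x$, the set $\Omega$ is bounded and contains the minimum point $\check x$. The following statement therefore includes Glazman's theorem. It also includes the variant in Sec. 1 of ⁽⁴⁾, where 2° and 3° are replaced by conditions involving the level surface through $x_0$.

**Theorem.** *Let $\Phi\in C^1(\mathcal E_p)$ and $\nabla\Phi(x_0)\neq0$. Suppose that $\Omega$ is bounded and contains exactly one stationary point $\check x$. Then $\check x$ is the only minimum point of $\Phi$, and for any $\gamma_0'$ and $\{q_m\}$ the algorithm of Sec. 4 either stops at $\check x$ or produces a sequence $x_n\to\check x$.*

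**Proof.** All $x_n$ with $n\ge1$ lie in the compact set $D=\{x:\Phi(x)\le\Phi(x_1)\}\subset\Omega$. The least value of $\Phi$ is attained in $D$, and only at stationary points, hence exactly at $\check x$. If the process stops, it stops at $\check x$. Suppose it does not stop. We claim that

$$\liminf_{n\to\infty}\|g_n\|=0. \tag{4}$$

Assume, on the contrary, that $\|g_n\|\ge\beta>0$ for all $n$.

Then the halvings cannot cease. If they did, from some step on $\gamma_n$ and $i(n)$ would be constant and (3) would always hold, although $l_n$ grows by at least $\beta\gamma_n$ at each step. Since the multiplier never increases after the first step, it follows that $\gamma_n'\to0$.

Apply the lemma with $t_n=\gamma_n'$. For large $n$, inequality (2) shows that test b) accepts $\gamma_n'$ without halving, and it then reads

$$\Phi(x_n)-\Phi(x_{n+1})\ge\tfrac12\beta\,(l_{n+1}-l_n).$$

As $\Phi$ is bounded below, summation shows that $l_n$ is bounded. The $m$-th failure of test a) requires $l_n\ge l_1+q_m$, so this test also fails only finitely often. Thus the halvings do cease. This contradiction proves (4).

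By (4) and compactness, a subsequence of $x_n$ converges to a stationary point in $D$, that is, to $\check x$. The decreasing sequence $\Phi(x_n)$ therefore tends to $\Phi(\check x)$. Every limit point of the bounded sequence $x_n$ is then a minimum point, whence $x_n\to\check x$. ∎

**6.** The proof of (4) is valid in a real Hilbert space, provided that $\Phi$ is bounded below, $\Omega$ is bounded, and $\nabla\Phi$ is bounded and uniformly continuous on bounded sets. This allows a short treatment of the variational example sketched in ⁽⁴⁾,

$$\Phi(x)=\int_a^b\{x'(\xi)^2+f(\xi,x(\xi))\}\,d\xi,\qquad x(a)=a_1,\quad x(b)=b_1,$$

where $x$ is absolutely continuous and $x'\in L^2$. We assume that $f$ and $f'_x$ are jointly continuous on $[a,b]\times\mathbb R$, and that $f$ is bounded below and convex in $x$.

The metric is not specified in ⁽⁴⁾. We give the increments $h$, which vanish at $a$ and $b$, the Hilbert norm $\|h\|=\|h'\|_{L^2}$. Then

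$$\max|h|\le\sqrt{b-a}\,\|h\|,\qquad(\nabla\Phi(x),h)=\int_a^b\{2x'h'+f'_x(\xi,x)h\}\,d\xi.$$

The conditions above hold, because $f$ is bounded below and $f'_x$ is bounded and uniformly continuous on compact rectangles. Moreover, convexity of $f$ gives

$$\Phi(y)\ge\Phi(x)+(\nabla\Phi(x),y-x)+\|y-x\|^2. \tag{5}$$

Hence any stationary point is the unique minimum point, which settles the case where the process stops.

If it does not stop, put $x=x_n$ and $y=x_m$ with $m>n$ in (5). Since $\Phi(x_m)<\Phi(x_n)$, we obtain $\|x_m-x_n\|\le\|g_n\|$. By (4), $x_n$ is a Cauchy sequence and its limit is stationary. Thus the variational problem has a unique solution, and the algorithm converges to it in this norm and therefore in $C[a,b]$.
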